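\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\alg}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of Expected Differential Privacy\\
for Statistical Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistical model checker samples a system until it can decide a
specification, and the number of samples it uses may disclose their values.
Wang, Sibai, Yen, Mitra, and Dullerud randomized the checker's stopping bound
and argued, through six lemmas and several approximations, that the result is
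$2\eps$-expectedly differentially private. We prove this theorem in one
paragraph for all parameters for which it is true, and show that it fails in two
degenerate cases. The proof is short because the events admitted by the
definition have probability zero. We then show that the theorem becomes false
when the definition is extended to all events. In place of that extension, we
prove a nonvacuous $2\eps$ guarantee for the same algorithm when the mean
termination time is observed in bins, whose width has the optimal order as
$\eps\to0$. The argument shifts the stopping bound and uses no approximation.
\end{abstract}

\begin{IEEEkeywords}
statistical model checking, sequential probability ratio test, privacy, coupling
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Many cyber-physical systems can be run and observed but are too complex to
verify from a model. Statistical model checking treats their verification as a
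hypothesis test on sampled executions, often Wald's sequential probability ratio
test~\cite{wald}. When the executions belong to individual users, both the
verdict and the number of samples can leak personal information.

Wang, Sibai, Yen, Mitra, and Dullerud~\cite{wang} introduced \emph{expected
differential privacy} for this setting. Their main result
\cite[Theorem~1]{wang} states that widening the stopping bounds by one
exponential random variable makes the test $2\eps$-expectedly differentially
private. Their argument approximates the mean termination time, estimates the
sensitivities of that mean and of the mean output, analyzes an exponential
mechanism, and matches the algorithm approximately to that mechanism. Yen,
Dullerud, and Wang~\cite{yen} restate the theorem and outline the same argument.
We know of no other proof.

The goal of this work is a short and exact proof. Theorem~\ref{thm:main} shows
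that the statement holds if and only if the specification has satisfaction
probability strictly between $0$ and $1$ and the stopping bound is at least as
large as each step of the test. The argument in~\cite{wang} already takes the
bound to be much larger than the steps. Our proof looks at just two input
sequences and needs no lemma.

The proof also shows that the statement, as written, is vacuous: the definition
asks whether a mean lies in a set of integer points, and almost surely it does
not. One would therefore like to admit all sets, to round the mean to the nearest
integers, or to take the expectation outside the probability. We give
counterexamples to all three readings, so none of them can be proved. We prove
two substitutes for the unchanged algorithm. Theorem~\ref{thm:bins} gives the
factor $e^{2\eps}$ for histograms of the mean termination time with wide enough
bins. Theorem~\ref{thm:tv} gives an additive bound for the time and verdict that
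are actually released.

These two results borrow their main device, shifting a noisy threshold by the
sensitivity, from the analysis of the sparse vector
technique~\cite{dwork,lyu}. Durfee~\cite{durfee} analyzed that technique with
one-sided exponential noise. Zhang, Mei, and Cummings~\cite{zhang} and Michel,
Basu, and Kaufmann~\cite{michel} used it to build sequential tests with
worst-case privacy. Those algorithms add fresh noise at every step, so their
guarantees do not cover the algorithm of~\cite{wang}. Noise on the threshold
alone is known to be insufficient for standard differential
privacy~\cite{chen,lyu}.

Section~\ref{sec:prelim} describes the algorithm, and Section~\ref{sec:edp}
recalls the privacy notion. Section~\ref{sec:main} proves the theorem and refutes
its stronger readings. Section~\ref{sec:shift} proves the substitutes,
Section~\ref{sec:case} evaluates them on a benchmark, and
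Section~\ref{sec:conc} concludes.

\paragraph*{Notations}
We write $\nat$ for the positive integers, $\mathrm{Exp}(\theta)$ for the
exponential law with rate $\theta$, and
$d_{\mathrm{TV}}(\mu,\nu)=1-\sum_z\min\{\mu(z),\nu(z)\}$ for the total variation
distance between two discrete laws.

\section{Preliminaries on Statistical Model Checking}
\label{sec:prelim}

Let $\sigma_1,\sigma_2,\ldots$ be i.i.d.\ signals from a probabilistic model,
and let $\varphi$ be a specification that is neither identically true nor
identically false. The bit $\varphi(\sigma_i)$ equals $1$ when $\sigma_i$
satisfies $\varphi$, which happens with probability $p_\varphi$. The checker must
decide whether $p_\varphi>p$ (output $1$) or not (output $0$). Its parameters are
$0<\delta<\min\{p,1-p\}$, $0<\alpha<1/2$, and $\eps>0$. We keep the standing
assumption of~\cite{wang}.

\begin{assumption}
The satisfaction probability obeys $|p_\varphi-p|>\delta$.
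\end{assumption}

\subsection*{The randomized sequential test}

Put
\[
s_+=\ln\frac{p+\delta}{p-\delta},\qquad
s_-=\ln\frac{1-p+\delta}{1-p-\delta},\qquad
s=s_++s_-,\qquad
B=\ln\frac{1-\alpha}{\alpha}.
\]
The log-likelihood ratio $\Lambda_N$ is the walk that starts at $0$, rises by
$s_+$ on each bit $1$, and falls by $s_-$ on each bit $0$. For a bound $b>0$, let
\[
T(b)=\min\{N:|\Lambda_N|\ge b\},
\]
and let $o(b)$ be $1$ if $\Lambda_{T(b)}\ge b$ and $0$ otherwise. The algorithm
$\alg$ of \cite[Algorithm~2]{wang} draws $L\sim\mathrm{Exp}(\eps/s)$
independently of the signals and releases the pair
\[
\big(T(B+L),\,o(B+L)\big).
\]

Any run of $\lceil 2b/\min\{s_+,s_-\}\rceil$ equal bits forces the walk out of
$(-b,b)$. Hence $T(b)$ has a geometric tail and a finite mean, even when one bit
is fixed in advance. Replacing $(\varphi,p)$ by $(\neg\varphi,1-p)$ swaps $s_+$
with $s_-$, negates the walk, and flips the output. This is what we mean below by
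\emph{symmetry}.

Two classical facts are used, though not in the proof of
Theorem~\ref{thm:main}; see~\cite{durrett}. \emph{Wald's identity} says that a
walk with i.i.d.\ integrable steps of mean $D$, stopped at an integrable stopping
time $T$, has mean displacement $D\,\EE T$. \emph{Ville's inequality} says that a
nonnegative supermartingale starting at $1$ ever reaches $[c,\infty)$, where
$c>0$, with probability at most $1/c$.

\section{Expected Differential Privacy}
\label{sec:edp}

Fix an index $n$. The algorithm sees the $n$th signal only through its bit. For
$x\in\{0,1\}$, let $\Lambda^x$, $T_x$, and $o_x$ be the walk, termination time,
and output when that bit is set to $x$. Averaging over the other signals
$\sigma_{-n}$ gives
\[
m_x(b)=\EE_{\sigma_{-n}}T_x(b),\qquad
r_x(b)=\EE_{\sigma_{-n}}o_x(b),\qquad
Y_x=\big(m_x(B+L),\,r_x(B+L)\big).
\]
The only randomness left in $Y_x$ is that of $L$. In this notation,
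\cite[Definition~3]{wang} reads as follows.

\begin{definition}
\label{def:edp}
The algorithm $\alg$ is $\gamma$-expectedly differentially private if
\begin{equation}
\label{eq:edp}
\PP(Y_x\in\mathcal{O})\le e^{\gamma}\,\PP(Y_y\in\mathcal{O})
\end{equation}
for all $n\in\nat$, all $x,y\in\{0,1\}$, and all
$\mathcal{O}\subseteq\nat\times\{0,1\}$.
\end{definition}

\section{Expected Differential Privacy for Statistical Model Checking}
\label{sec:main}

\subsection{The privacy theorem}

The following is \cite[Theorem~1]{wang} together with its exact range of
validity.

\begin{theorem}
\label{thm:main}
If $0<p_\varphi<1$ and $B\ge\max\{s_+,s_-\}$, then $\alg$ is
$2\eps$-expectedly differentially private, and indeed $0$-expectedly
differentially private. Otherwise, it is not $\gamma$-expectedly differentially
private for any finite $\gamma$.
\end{theorem}

\begin{proof}
Assume both conditions, and fix $n$, $x$, and $b>B$. If all bits other than the
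$n$th are $1$, then $\Lambda^x$ stays at or above $-s_->-b$ and tends to
$+\infty$. The test therefore outputs $1$ after reading a finite prefix. This
prefix has positive probability, so $r_x(b)>0$. Taking all other bits to be $0$
gives $r_x(b)<1$ in the same way. Since $L>0$ almost surely, $Y_x$ lies almost
surely outside $\nat\times\{0,1\}$, and both sides of~\eqref{eq:edp} are zero.

For the converse, by symmetry suppose that $p_\varphi=1$ or $B<s_+$. Take $n=1$
and $k=\lfloor B/s_+\rfloor+1$. For $x=1$, the first $k$ bits are almost surely
all $1$, because $p_\varphi=1$ or $k=1$. Thus $Y_1=(k,1)$ on the event
$B<B+L\le ks_+$, which has positive probability. For $x=0$, we have
$\Lambda^0_N\le(k-1)s_+-s_-<B$ for $1\le N\le k$, so the output $1$ requires more
than $k$ samples. Hence $r_0(B+L)=1$ forces $m_0(B+L)>k$, and $Y_0$ never equals
$(k,1)$. So~\eqref{eq:edp} fails for $\mathcal{O}=\{(k,1)\}$.
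\end{proof}

\subsection{Stronger readings of the definition}

An inequality between null events protects no data. The next example shows that
we cannot remedy this by allowing every set $\mathcal{O}$, as in
\cite[Definition~1]{yen}, or by rounding $Y_x$ to the nearest integers.

\begin{example}
\label{ex:fine}
Let $p=1/2$, $\delta<1/4$, $p_\varphi=3/4$, and $n=1$, so that $s_+=s_-=s/2$. Let
$B=Js/2$ for an integer $J\ge4$, which may be arbitrarily large. In units of
$s/2$, the walk is at $2x-1$ after one step and then takes steps $\pm1$ of mean
$1/2$. It stops at $\pm j$, where
\[
j=J+G\ge5,\qquad G=\lceil 2L/s\rceil,\qquad
\PP(G\le k)=1-e^{-\eps k/2}\quad(k=0,1,\ldots).
\]
Given $j$, let $\beta_x$ be the probability of stopping at $-j$. A step $\xi$ has
$\EE\,3^{-\xi}=1$, so Ville's inequality gives $\beta_x\le3^{1-j}$. Wald's
identity gives $(m_x-1)/2=j-2j\beta_x-(2x-1)$, where $m_x=m_x(B+L)$. Therefore
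\[
m_x=2J+2G+3-4x-4j\beta_x,\qquad 0\le4j\beta_x\le\tfrac{20}{81}<\tfrac12 .
\]
Let $w\in\nat$ and $k=\lceil w/2\rceil$. Whether or not $m_x$ is first rounded to
the nearest integer,
\begin{equation}
\label{eq:firstbin}
\PP(m_1\le2J+w)=\PP(G\le k),\qquad \PP(m_0\le2J+w)=\PP(G\le k-2).
\end{equation}
For $w=1$, the first probability is positive and the second is zero. No factor
$e^\gamma$ bounds their ratio.
\end{example}

The cause is that $L\ge0$ can only delay termination. The mean termination time
therefore does not have the two-sided law asserted in \cite[Lemma~5]{wang}.

A third reading, also considered in~\cite{yen}, takes the expectation outside the
probability. It fails because the verdict reveals the last bit read, a leak noted
for the classical test in~\cite{michel}.

\begin{example}
\label{ex:last}
Let $p_\varphi>0$ and $n=\lfloor B/s_+\rfloor+1$. If the $n$th bit is $1$, then
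$\alg$ releases $(n,1)$ whenever the earlier bits are all $1$ and
$B<B+L\le ns_+$. This has positive probability over $\sigma_{-n}$ and $L$. If the
$n$th bit is $0$, then the walk falls at step $n$, and $\alg$ never releases
$(n,1)$.
\end{example}

\section{Privacy by Shifting the Stopping Bound}
\label{sec:shift}

We now prove guarantees for events of positive probability. The noise enters
through its lack of memory: for $u\ge0$ and any Borel set $A$,
\begin{equation}
\label{eq:memory}
\PP(L>u,\ L-u\in A)=e^{-\eps u/s}\,\PP(L\in A).
\end{equation}

\subsection{Analysis of the termination time}

Let the index $*$ refer to the original walk, in which no bit is fixed, and let
$D=p_\varphi s_+-(1-p_\varphi)s_-$ be its mean step.

\begin{lemma}
\label{lem:shift}
For $x,y\in\{0,1,*\}$, the function $m_x$ is nondecreasing and
$m_x(b)\le m_y(b+s)$ for all $b>0$.
\end{lemma}

\begin{proof}
A wider bound cannot be reached sooner. On the same $\sigma_{-n}$, we have
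$|\Lambda^x_N-\Lambda^y_N|\le s$ for all $N$, so $T_x(b)\le T_y(b+s)$.
\end{proof}

\begin{lemma}
\label{lem:wald}
We have $D\ne0$. For $x\in\{0,1\}$, the output $o_x(b)$ is wrong with probability
at most $e^{s-b}$, and
\[
b-2s-1\le|D|\,m_x(b)\le b+2s\qquad\text{for all } b>s.
\]
\end{lemma}

\begin{proof}
By symmetry, let $p_\varphi>p+\delta$. The quantity
$\EE e^{-\Lambda_1}=p_\varphi e^{-s_+}+(1-p_\varphi)e^{s_-}$ strictly decreases
in $p_\varphi$ and equals $1$ at $p+\delta$. Hence
$1-D\le\EE e^{-\Lambda_1}<1$, so $D>0$ and $e^{-\Lambda_N}$ is a supermartingale.
By Ville's inequality,
\begin{equation}
\label{eq:ville}
\PP(\Lambda_N\le-c\text{ for some }N)\le e^{-c}.
\end{equation}
If $\Lambda^x_N\le-b$, then $\Lambda_N\le s-b$, which gives the error bound. For
$c>0$, we have $c\le|\Lambda_{T(c)}|\le c+s$. Wald's identity,
\eqref{eq:ville}, and $2ce^{-c}<1$ then give
\[
c+s\ \ge\ D\,m_*(c)\ \ge\ c-(2c+s)e^{-c}\ \ge\ c-s-1 .
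\]
Finally, $m_*(b-s)\le m_x(b)\le m_*(b+s)$ by Lemma~\ref{lem:shift}.
\end{proof}

\subsection{Expected differential privacy for histograms}

For a width $w>0$, put $t_0=0$ and $t_j=B/|D|+jw$ for $j\ge1$. Define
$R(t,r)=(j,v)$, where $t_{j-1}<t\le t_j$, and $v=1$ if $r\ge1/2$ and $v=0$
otherwise. Unlike $Y_x$, the pair $R(Y_x)$ always lies in $\nat\times\{0,1\}$.

\begin{theorem}
\label{thm:bins}
Suppose that $B\ge s+\ln2$ and
\[
w\ge w_0:=\frac{1}{|D|}\Big(\frac{s\ln3}{\eps}+4s+1\Big).
\]
Then, for all $n\in\nat$, $x,y\in\{0,1\}$, and
$\mathcal{O}\subseteq\nat\times\{0,1\}$,
\[
\PP\big(R(Y_x)\in\mathcal{O}\big)\le
e^{2\eps}\,\PP\big(R(Y_y)\in\mathcal{O}\big).
\]
\end{theorem}

\begin{proof}
Almost surely $e^{s-B-L}<1/2$, so by Lemma~\ref{lem:wald} the second coordinate
of $R(Y_x)$ is the correct verdict for both values of $x$. It remains to compare
the probabilities of a single bin. Let $F_x(j)=\PP(m_x(B+L)>t_j)$.
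Lemma~\ref{lem:shift} and~\eqref{eq:memory} with $u=s$ give
\begin{equation}
\label{eq:tails}
F_y(j)\ge\PP\big(L>s,\ m_x(B+L-s)>t_j\big)=e^{-\eps}F_x(j),
\end{equation}
and the same holds with $x$ and $y$ exchanged.

Let $h=(s/\eps)\ln3$. By Lemma~\ref{lem:wald}, $m_y(B+h)\le t_1$ and
$m_y(b+h)\le m_y(b)+w$ for $b\ge B$. So for $j\ge1$, \eqref{eq:memory} with $u=h$
gives
\begin{equation}
\label{eq:third}
F_y(j)\le\PP\big(L>h,\ m_y(B+L-h)>t_{j-1}\big)=\tfrac13F_y(j-1).
\end{equation}
Write $P_x=F_x(j-1)-F_x(j)$ for the probability of bin $j$.
By~\eqref{eq:third}, $F_y(j)\le P_y/2$. Then~\eqref{eq:tails} yields
\[
P_x\le e^{\eps}F_y(j-1)-e^{-\eps}F_y(j)
=e^{\eps}P_y+2F_y(j)\sinh\eps
\le(e^{\eps}+\sinh\eps)P_y\le e^{2\eps}P_y,
\]
where the last step uses $\sinh\eps\le\eps e^{\eps}\le(e^{\eps}-1)e^{\eps}$.
\end{proof}

\begin{remark}
The order $s/(|D|\eps)$ of the width cannot be reduced in general. In
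Example~\ref{ex:fine}, $s/D=4$ and $B/D=2J$, so~\eqref{eq:firstbin} gives the
probabilities of the first bin. A ratio of at most $e^{2\eps}$ requires $k>2$ and
$1-z\le e^{2\eps}(1-e^{\eps}z)$, where $z=e^{-\eps k/2}$. This means
$z\le(e^{2\eps}-1)/(e^{3\eps}-1)<2/3$. An integer width must therefore satisfy
$w\ge2k-1>s\ln(3/2)/(D\eps)-1$, which is within a factor $3$ of $w_0$ as
$\eps\to0$.
\end{remark}

\subsection{Privacy of the released pair}

An intruder sees the released pair itself. Example~\ref{ex:last} excludes a
multiplicative bound for that pair, but the same shift gives an additive one. It
holds on average over the other signals, even if the intruder knows them.

\begin{theorem}
\label{thm:tv}
Given $n$ and $\sigma_{-n}$, let $\mu_x$ be the law of the released pair when the
$n$th bit is $x$. Then
\[
\EE_{\sigma_{-n}}\,d_{\mathrm{TV}}(\mu_0,\mu_1)\le
\eps+e^{s-B}\frac{\eps}{\eps+s}.
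\]
In particular, this is at most $2\eps$ when $e^{s-B}\le s$.
\end{theorem}

\begin{proof}
By symmetry, let $p_\varphi>p+\delta$. For $k<n$, we have
$\mu_1(k,1)=\mu_0(k,1)$. For $k\ge n$, we have $\Lambda^1_k=\Lambda^0_k+s$, and
the walks are within $s$ at all earlier times. So $(T_0(b),o_0(b))=(k,1)$ implies
$(T_1(b+s),o_1(b+s))=(k,1)$, and~\eqref{eq:memory} gives
$\mu_1(k,1)\ge e^{-\eps}\mu_0(k,1)$. Summing over $k$,
\[
d_{\mathrm{TV}}(\mu_0,\mu_1)\le1-e^{-\eps}\mu_0(\nat\times\{1\})
\le\eps+\mu_0(\nat\times\{0\}).
\]
By Lemma~\ref{lem:wald}, the last term has mean at most
$\EE e^{s-B-L}=e^{s-B}\eps/(\eps+s)$.
\end{proof}

\begin{remark}
\label{rem:level}
Inequality~\eqref{eq:ville} also controls the significance level. The algorithm
errs with probability at most
$\EE e^{-B-L}=\frac{\alpha}{1-\alpha}\cdot\frac{\eps}{\eps+s}$, which is less
than $\alpha$ whenever $\eps<se^{B}$.
\end{remark}

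\section{Case Study}
\label{sec:case}

The powertrain study in~\cite{wang} uses $p=0.73$, $\alpha\in\{0.01,0.05\}$,
$\delta\in\{0.01,0.03\}$, and $\eps\in\{0.01,0.05\}$. With its estimate
$p_\varphi=0.84$, our formulas give the following values.

\begin{center}
\begin{tabular}{ccccc}
$\delta$ & $s$ & $D$ & $\lceil w_0\rceil$ for $\eps=0.01$
& $\lceil w_0\rceil$ for $\eps=0.05$\\
\hline
$0.01$ & $0.1015$ & $0.01116$ & $1126$ & $326$\\
$0.03$ & $0.3054$ & $0.03338$ & $1072$ & $268$
\end{tabular}
\end{center}

\textit{Discussion.}
In all eight settings, $B\ge\ln19>s+\ln2$, $e^{s-B}<s$, and $\eps<se^B$. Thus
Theorems~\ref{thm:main} and~\ref{thm:bins} apply, Theorem~\ref{thm:tv} gives the
bound $2\eps$, and Remark~\ref{rem:level} gives an error probability below
$\alpha$. The histogram plotted in~\cite{wang} has width $140$, which is finer
than Theorem~\ref{thm:bins} certifies.

\section{Conclusion}
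\label{sec:conc}

The privacy theorem of~\cite{wang} follows, wherever it is true, from the fact
that both verdicts remain possible after one sample is fixed. In that form it is
vacuous, and three natural strengthenings of it are false. The protection that
the algorithm does offer comes from a shift of the stopping bound: one sample
moves the walk by at most $s$, and widening the bound by $s$ costs a factor
$e^{\eps}$. This yields the factor $e^{2\eps}$ for binned means and a total
variation bound for the released pair.

\begin{thebibliography}{10}

\bibitem{wald}
A.~Wald, ``Sequential tests of statistical hypotheses,'' \emph{Ann. Math.
Statist.}, vol.~16, no.~2, pp.~117--186, 1945.

\bibitem{wang}
Y.~Wang, H.~Sibai, M.~Yen, S.~Mitra, and G.~E. Dullerud, ``Differentially private
algorithms for statistical verification of cyber-physical systems,'' \emph{IEEE
Open J. Control Syst.}, 2022. arXiv:2004.00275.

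\bibitem{yen}
M.~Yen, G.~E. Dullerud, and Y.~Wang, ``Statistical verification of traffic
systems with expected differential privacy,'' arXiv:2302.01388, 2023.

\bibitem{dwork}
C.~Dwork and A.~Roth, ``The algorithmic foundations of differential privacy,''
\emph{Found. Trends Theor. Comput. Sci.}, vol.~9, no.~3--4, pp.~211--407, 2014.

\bibitem{lyu}
M.~Lyu, D.~Su, and N.~Li, ``Understanding the sparse vector technique for
differential privacy,'' arXiv:1603.01699, 2016.

\bibitem{durfee}
D.~Durfee, ``Unbounded differentially private quantile and maximum estimation,''
arXiv:2305.01177, 2023.

\bibitem{zhang}
W.~Zhang, Y.~Mei, and R.~Cummings, ``Private sequential hypothesis testing for
statisticians: Privacy, error rates, and sample size,'' arXiv:2204.04597, 2022.

\bibitem{michel}
T.~Michel, D.~Basu, and E.~Kaufmann, ``DP-SPRT: Differentially private sequential
probability ratio tests,'' arXiv:2508.06377, 2025.

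\bibitem{chen}
Y.~Chen and A.~Machanavajjhala, ``On the privacy properties of variants on the
sparse vector technique,'' arXiv:1508.07306, 2015.

\bibitem{durrett}
R.~Durrett, \emph{Probability: Theory and Examples}, 5th~ed. Cambridge University
Press, 2019.

\end{thebibliography}

\end{document}
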